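\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A Short Proof of Global Convergence for Consensus ALADIN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the global convergence theorem of Du and Wang for Consensus ALADIN. Once the solution is moved to the origin, the energy before an iteration is the squared norm of a sum, and the energy after it is the squared norm of the corresponding difference. Subtracting the two and applying one subgradient inequality gives the energy decrease for closed, proper, strictly convex objectives. The class $\mathcal K$ function in the theorem is written down explicitly. The same two squares give the global linear rate for strongly convex, twice continuously differentiable objectives, with an explicit constant and without globally Lipschitz gradients.
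\end{abstract}

\section{Introduction}
In a distributed consensus optimization problem (DC), $N$ agents with private objectives $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ must agree on one decision $z$:
\begin{equation}\label{eq:DC}
\min_{x_1,\dots,x_N,z}\ \sum_{i=1}^N f_i(x_i)\quad \mathrm{s.t.}\quad x_i=z\ \,|\,\lambda_i .
\end{equation}
Here $\lambda_i$ is the multiplier of the $i$-th constraint. A standard solver for \eqref{eq:DC} is Consensus ADMM \cite{boyd}.

The Augmented Lagrangian based Alternating Direction Inexact Newton method (ALADIN) was introduced in \cite{hfd} for problems with affine coupling. Its convex theory is presented in \cite{hj}. Du and Wang \cite{dw23,dw} adapted it to \eqref{eq:DC} under the name Consensus ALADIN. Their main result \cite[Theorem 1]{dw} says that, for strictly convex objectives, each iteration lowers an energy function by at least a class $\mathcal K$ function of the primal error. A linear rate follows in the strongly convex case \cite[Theorem 2]{dw}. The 2026 papers \cite{dwjr,dwujr} build on this analysis, and \cite{dwjr} refers back to \cite{dw} for the proof of the energy decrease.

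With constant matrices, the iteration is an instance of Peaceman--Rachford splitting (PRS), whose analysis goes back to Lions and Mercier \cite{lm}. For sharper rates see \cite{dy,gb}, and for PRS applied to \eqref{eq:DC} see \cite{pw}. This raises a question: \textit{How little of either theory is needed to prove the theorem in full?}

\textbf{Contribution:} We prove \cite[Theorem 1]{dw} from the expansion of a square, one subgradient inequality, and the compactness of a sphere. No convergence result from the ALADIN or the splitting literature is used. The proof produces one explicit class $\mathcal K$ function that serves for all iterations, starting points and weight matrices. A few more lines give \cite[Theorem 2]{dw}, including the existence of its constant $\delta$. Comparing the squares of a sum and a difference is the classical mechanism behind PRS \cite{lm}, and we do not claim that idea. Our simplification is to read both squares directly off the ALADIN updates and to reduce what remains to a single function that does not depend on the iteration.

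\textbf{Organization:} Section~\ref{sec:bg} recalls the algorithm and reviews the existing proofs. Section~\ref{sec:conv} contains the convergence analysis. Section~\ref{sec:ex} gives examples that delimit the statements, and Section~\ref{sec:end} concludes. The appendix explains the link with PRS.

\textbf{Notations:} We write $(\cdot)^+$ for the next iterate and $(\cdot)^k$ for the $k$-th one. Sums over $i$ run from $1$ to $N$. For symmetric $M\succ0$, $\|v\|_M^2=v^\top Mv$. For $x=(x_1,\dots,x_N)$ we use the norm $|x|=\sum_i\|x_i\|$. A function $\Pi:[0,\infty)\to[0,\infty)$ is of class $\mathcal K$ if it is continuous and strictly increasing with $\Pi(0)=0$.

\section{Background and Motivation}\label{sec:bg}

\subsection{Preliminaries of Consensus ALADIN}
Let the $f_i$ be closed, proper and convex, and fix symmetric matrices $B_i\succ0$. The global theory of \cite[Section IV-A]{dw} concerns the iteration
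\begin{subequations}\label{eq:alg}
\begin{align}
x_i^+&=\mathop{\arg\min}_{y}\ f_i(y)+\lambda_i^\top y+\tfrac12\|y-z\|_{B_i}^2,\label{eq:x}\\
g_i&=B_i(z-x_i^+)-\lambda_i,\label{eq:g}\\
z^+&=\Big(\sum_iB_i\Big)^{-1}\sum_i(B_ix_i^+-g_i),\label{eq:z}\\
\lambda_i^+&=B_i(x_i^+-z^+)-g_i.\label{eq:l}
\end{align}
\end{subequations}
The choice $B_i=\rho I$ is Reduced Consensus ALADIN. The minimizer in \eqref{eq:x} exists and is unique, and its optimality condition is $g_i\in\partial f_i(x_i^+)$.

Summing \eqref{eq:l} and using \eqref{eq:z} gives $\sum_i\lambda_i^+=0$. As in \cite[Eq.~(25)]{dw}, we therefore take
\begin{equation}\label{eq:sum}
\sum_i\lambda_i=0
\end{equation}
throughout. If the initial guess violates \eqref{eq:sum}, the count starts after the first iteration.

Strong duality, with primal solution $z^*$ and dual solution $\lambda^*$, means that $\sum_i f_i(x_i)+\sum_i(\lambda_i^*)^\top(x_i-z)$ has the finite infimum $\sum_if_i(z^*)$ over $(x,z)$. Minimizing over $z$ and over each $x_i$ separately, we get
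\begin{equation}\label{eq:kkt}
\sum_i\lambda_i^*=0,\qquad z^*\in\mathop{\arg\min}_y\ f_i(y)+(\lambda_i^*)^\top y .
\end{equation}
The energy function of \cite{dw} is
\begin{equation*}
\mathscr L(z,\lambda)=\sum_i\Big(\|z-z^*\|_{B_i}^2+\|\lambda_i-\lambda_i^*\|_{B_i^{-1}}^2\Big).
\end{equation*}

\subsection{Limitations of the Existing Proofs}
There are two known routes to the decrease of $\mathscr L$.

The \textbf{first} is that of \cite{dw}. It introduces $N+1$ auxiliary functions, bounds each one with its own class $\mathcal K$ function, and adds the inequalities. It then derives a midpoint formula for $x_i^+$ and substitutes it to recover the difference of energies. The class $\mathcal K$ functions are not constructed, and $N$ of them belong to auxiliary functions that change with the iterate. The lack of an explicit form for the resulting function is noted in \cite{dwjr}. The constant $\delta$ of the linear rate is not derived in \cite{dw}. In \cite[Theorem 3]{dwjr} its existence is stated under globally Lipschitz gradients.

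The \textbf{second} route passes through PRS. One identifies \eqref{eq:alg} with a product of two reflections in a weighted space, builds a fixed point from $(z^*,\lambda^*)$, and invokes a descent estimate such as \cite[Theorem 2.1]{dy}. That estimate is itself derived from an upper and a lower inequality for the objective. Its decrease term comes from strong convexity or smoothness, and it vanishes for general strictly convex $f_i$. Convergence under uniform monotonicity on bounded sets is also known \cite[Section 6.4.2]{comb}, but a single class $\mathcal K$ function would still have to be constructed.

The proof below needs neither the iterate-dependent auxiliary functions and midpoint formula of the first route nor the operators of the second.

\section{Convergence Analysis}\label{sec:conv}
Section~\ref{sec:global} proves the main theorem and its linear-rate form. Section~\ref{sec:local} is a supplement on local convergence.

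\subsection{Global Convergence Analysis}\label{sec:global}
We first move the solution to the origin. Subtract $z^*$ from $x_i$ and $z$, subtract $\lambda_i^*$ from $\lambda_i$, add $\lambda_i^*$ to $g_i$, and replace $f_i$ by
\[
y\mapsto f_i(z^*+y)-f_i(z^*)+(\lambda_i^*)^\top y .
\]
Since $\sum_i\lambda_i^*=0$, this preserves \eqref{eq:alg}, \eqref{eq:sum} and the value of $\mathscr L$. By \eqref{eq:kkt}, we may thus assume in the proofs that
\begin{equation}\label{eq:norm}
z^*=0,\qquad\lambda^*=0,\qquad \min f_i=f_i(0)=0 .
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{dw}}]\label{thm:main}
Let the $f_i$ be closed, proper and strictly convex, and let the $B_i\succ0$ be constant. Let strong duality hold for \eqref{eq:DC}, with solutions $z^*$ and $\lambda^*$. Then there is a class $\mathcal K$ function $\Pi$, depending only on the $f_i$ and $(z^*,\lambda^*)$, such that every iteration \eqref{eq:alg} satisfies
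\begin{equation}\label{eq:main}
\mathscr L(z^+,\lambda^+)\le\mathscr L(z,\lambda)-4\Pi\Big(\sum_i\|x_i^+-z^*\|\Big).
\end{equation}
In particular, $x_i^k\to z^*$ for every $i$.
\end{theorem}

\textbf{Proof:} Assume \eqref{eq:norm} and put $F(x)=\sum_if_i(x_i)$. The updates \eqref{eq:g} and \eqref{eq:l} read
\[
B_iz-\lambda_i=B_ix_i^++g_i,\qquad B_iz^++\lambda_i^+=B_ix_i^+-g_i .
\]
Take squared $B_i^{-1}$-norms and sum over $i$. The cross terms on the left vanish because $\sum_i\lambda_i=\sum_i\lambda_i^+=0$, so
\begin{subequations}
\begin{align}
\mathscr L(z,\lambda)&=\sum_i\|B_ix_i^++g_i\|_{B_i^{-1}}^2,\label{eq:plus}\\
\mathscr L(z^+,\lambda^+)&=\sum_i\|B_ix_i^+-g_i\|_{B_i^{-1}}^2.\label{eq:minus}
\end{align}
\end{subequations}
Subtract, and use the subgradient inequality $0=f_i(0)\ge f_i(x_i^+)-g_i^\top x_i^+$:
\begin{equation}\label{eq:drop}
\mathscr L(z,\lambda)-\mathscr L(z^+,\lambda^+)=4\sum_ig_i^\top x_i^+\ge4F(x^+).
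\end{equation}

It remains to bound $F$ from below. For $s>0$ and $r\ge0$, set
\begin{equation*}
\varphi(s)=\min\Big\{1,\ \min_{|x|=s}\frac{F(x)}{s}\Big\},\qquad \Pi(r)=\int_0^r\varphi(s)\,ds .
\end{equation*}
By strict convexity, $0$ is the only minimizer of $F$. As $F$ is closed and spheres are compact, the inner minimum is attained and $\varphi>0$. Convexity gives $F(tx)\le tF(x)$ for $0<t\le1$, so $\varphi$ is nondecreasing. Hence $\Pi$ is of class $\mathcal K$, and $\Pi(|x|)\le|x|\,\varphi(|x|)\le F(x)$ for $x\ne0$. Both $\Pi$ and $F$ vanish at $0$, so \eqref{eq:drop} gives \eqref{eq:main}.

Summing \eqref{eq:main} shows that $\sum_k\Pi(|x^k|)<\infty$, whence $x^k\to0$. \hfill$\blacksquare$

\begin{remark}
Strict convexity was used only to make the minimizers in \eqref{eq:kkt} unique. Class $\mathcal K$ minorants of continuous positive definite functions are standard \cite[Lemma 4.3]{khalil}, as is the use of monotone slopes for moduli of convexity \cite{zal}. The construction above combines the two and allows $F$ to be discontinuous or infinite.
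\end{remark}

For smooth objectives, \eqref{eq:minus} also bounds the new energy from above, and this gives the linear rate.

\begin{theorem}[{\cite[Theorem 2]{dw}, with explicit $\delta$}]\label{thm:lin}
Let the $f_i$ be $m_f$-strongly convex and twice continuously differentiable on $\mathbb R^n$, and let $(z^*,\lambda^*)$ solve \eqref{eq:DC}. Let the $B_i$ be constant, with $0\prec aI\preceq B_i\preceq bI$. Let $M$ bound every $\|\nabla^2f_i\|$ on the ball $\|y-z^*\|^2\le\mathscr L(z^0,\lambda^0)/(4m_f)$, and put $\delta=4m_f/(b+M^2/a)$. Then every iteration satisfies
\begin{equation}\label{eq:delta}
\delta\,\mathscr L(z^+,\lambda^+)\le4m_f\sum_i\|x_i^+-z^*\|^2,
\end{equation}
and $\mathscr L(z^k,\lambda^k)\le(1+\delta)^{-k}\mathscr L(z^0,\lambda^0)$ for all $k$.
\end{theorem}

\textbf{Proof:} Assume \eqref{eq:norm}. Then $\nabla f_i(0)=0$ and $g_i=\nabla f_i(x_i^+)$, so $g_i^\top x_i^+\ge m_f\|x_i^+\|^2$. The equality in \eqref{eq:drop} gives
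\begin{equation}\label{eq:strong}
4m_f\sum_i\|x_i^+\|^2\le\mathscr L(z,\lambda)-\mathscr L(z^+,\lambda^+).
\end{equation}
Thus $\mathscr L$ never increases, every $x_i^+$ lies in the stated ball, and $\|g_i\|\le M\|x_i^+\|$. Expanding \eqref{eq:minus} and dropping the terms $-2g_i^\top x_i^+\le0$, we obtain
\[
\mathscr L(z^+,\lambda^+)\le\Big(b+\frac{M^2}{a}\Big)\sum_i\|x_i^+\|^2,
\]
which is \eqref{eq:delta}. Together, \eqref{eq:delta} and \eqref{eq:strong} give $(1+\delta)\mathscr L(z^+,\lambda^+)\le\mathscr L(z,\lambda)$. \hfill$\blacksquare$

The last step applies to any $\delta$ that satisfies \eqref{eq:delta}. If the gradients are globally $M$-Lipschitz, the proof needs no second derivatives, and $\delta$ is independent of the starting point. This is the setting of \cite[Theorem 3]{dwjr}.

\subsection{Local Convergence Analysis}\label{sec:local}
The separate local statement \cite[Theorem 3]{dw} allows non-convex $f_i$. It uses $\rho I$ in place of $B_i$ in \eqref{eq:x}--\eqref{eq:g}, and lets the $B_i$ in \eqref{eq:z}--\eqref{eq:l} vary. Its proof relies on the $B_i$ being close to the true Hessians. This is not among its hypotheses, and without it the statement fails (Section~\ref{sec:ex}). We therefore prove only a version in which that assumption is explicit.

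\begin{theorem}\label{thm:loc}
Let the $f_i$ be twice continuously differentiable, and let $\lambda_i^*=-\nabla f_i(z^*)$ sum to zero. Let $U$ be the closed ball of radius $r$ around $z^*$, and let the local problems be solved over $U$. Suppose that, on $U$ and at every iteration,
\[
\nabla^2f_i+\rho I\succeq\sigma I,\quad \|B_i-\nabla^2f_i\|\le\gamma,\quad aI\preceq B_i\preceq bI,
\]
where $\rho,\sigma,a>0$ and $q=\gamma^2\max\{\rho^2,ab\}/(a\sigma)^2<1$. Put
\[
E=N\rho^2\|z-z^*\|^2+\sum_i\|\lambda_i-\lambda_i^*\|^2 .
\]
If $E<\sigma^2r^2$ initially, then $E^+\le qE$ at every iteration.
\end{theorem}

\textbf{Proof:} Shift as before, so that $z^*=0$, $\lambda^*=0$ and $\nabla f_i(0)=0$. The $i$-th local objective is $\sigma$-strongly convex on $U$ and has gradient $\lambda_i-\rho z$ at $0$. Its minimizer therefore satisfies $\sigma\|x_i^+\|\le\|\rho z-\lambda_i\|$, and \eqref{eq:sum} gives $\sigma^2\sum_i\|x_i^+\|^2\le E$.

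If $E<\sigma^2r^2$, then $x_i^+$ is interior to $U$. Hence $g_i=\nabla f_i(x_i^+)$ and $\|B_ix_i^+-g_i\|\le\gamma\|x_i^+\|$. Identity \eqref{eq:minus} uses only \eqref{eq:z}--\eqref{eq:l}, so with the current $B_i$,
\[
\frac{E^+}{\max\{\rho^2/a,\,b\}}\le\mathscr L(z^+,\lambda^+)\le\frac{\gamma^2}{a\sigma^2}\,E .
\]
This is $E^+\le qE$, and induction completes the proof. \hfill$\blacksquare$

The condition $q<1$ forces $\nabla^2f_i(z^*)\succ0$ for each $i$. The latter is also assumed in \cite[Assumption 2]{dwjr}.

\section{Examples}\label{sec:ex}
In all examples $n=1$ and $(z^*,\lambda^*)=(0,0)$. In the first three, $N=1$ and $B_1=1$.

\textit{1) Condition \eqref{eq:sum} is needed.} Take $f_1(x)=9x^2/2$ and $(z,\lambda)=(1,-1)$. Then $x^+=0.2$, $z^+=-1.6$ and $\lambda^+=0$, so the energy rises from $2$ to $2.56$.

\textit{2) In Theorem~\ref{thm:main}, $z^k$ need not converge.} Take $f_1(x)=|x|+x^2/2$ and $(z,\lambda)=(\pm1,0)$. Then $x^+=0$, $z^+=-z$ and $\lambda^+=0$.

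\textit{3) In Theorem~\ref{thm:lin}, $\delta$ must depend on the starting point.} Take $f_1(x)=x^2/2+x^4/4$. Then \eqref{eq:delta} reads $\delta(x^+)^6\le4(x^+)^2$, and $x^+$ is unbounded as $z$ varies.

\textit{4) Second order sufficiency alone does not give local convergence.} Take $N=3$, $f_1=f_2=-x^2/2$ and $f_3=3x^2/2$, so that $\sum_if_i=x^2/2$. Run the iteration of Section~\ref{sec:local} with unconstrained local problems, $\rho>1$, $B_1=B_2=\beta>0$ and any $B_3>0$. From $z=0$ and $\lambda=(\varepsilon,-\varepsilon,0)$ one gets
\[
x^+=-\frac{\lambda}{\rho-1},\qquad z^+=0,\qquad\lambda^+=-\frac{\beta+1}{\rho-1}\,\lambda .
\]
For the reduced algorithm, $\beta=\rho$, both $x^k$ and $\lambda^k$ diverge for every $\rho>1$ and every $\varepsilon\neq0$. For $\rho\le2$ they fail to converge to zero however $\beta>0$ is updated.

\section{Conclusion}\label{sec:end}
The global convergence theory of Consensus ALADIN follows from the two identities \eqref{eq:plus} and \eqref{eq:minus}. Their difference gives the energy decrease for strictly convex objectives, with an explicit class $\mathcal K$ function. The second identity then gives the constant in the linear rate.

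\appendix
\section{Comparison Between Consensus ALADIN and Peaceman--Rachford Splitting}
This comparison is not used in the proofs. Equip $\mathbb R^{nN}$ with the inner product $\sum_iu_i^\top B_iv_i$, and put
\[
w_i=z+B_i^{-1}\lambda_i,\qquad u_i=z-B_i^{-1}\lambda_i .
\]
By \eqref{eq:sum}, $u$ is the reflection of $w$ in the consensus subspace. By \eqref{eq:x}, $x^+$ is the proximal point of $\sum_if_i(x_i)$ at $u$. By \eqref{eq:g} and \eqref{eq:l}, $w^+=2x^+-u$. Hence $w\mapsto w^+$ is one step of PRS \cite{lm}, and $\mathscr L$ is the squared distance from $w$ to the fixed point $w_i^*=z^*+B_i^{-1}\lambda_i^*$.

For $B_i=\rho I$ this is the splitting that underlies FedSplit \cite{pw}. Under global smoothness and strong convexity, tight contraction factors for PRS are given in \cite{gb}. We have not tried to optimize $\delta$.

\end{document}
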